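# A Short Proof of the ECME Recovery Guarantee for Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu and Dogandžić proved that their *expectation-conditional maximization either (ECME)* thresholding iteration recovers $r$-sparse signals exactly, and arbitrary signals near-optimally from noisy data, when the *minimum $2r$-sparse subspace quotient (SSQ)* of the sensing matrix exceeds $1/2$. We derive both statements from one inequality, obtained by expanding a square and applying the Cauchy–Schwarz inequality. The proof needs no surrogate function, residual estimate, or bookkeeping of supports, and it improves the original contraction factor and error constant. A separate argument shows that the threshold $1/2$ can be lowered to $1/3$, and no further.

**Index Terms:** ECME algorithm, iterative hard thresholding, alternating projections, sparse subspace quotient.

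## I. Introduction

A signal with few nonzero elements can often be identified from fewer linear measurements than its length. Finding the sparsest solution of an underdetermined system $y=Hs$ is NP-hard [2], so one looks for conditions on $H$ under which an inexpensive method succeeds. Iterative hard thresholding (IHT) [3] is such a method. The ECME iteration of Qiu and Dogandžić [1] replaces the transpose of $H$ in IHT by its pseudoinverse.

The main result of [1] is the recovery guarantee in its Theorems 3 and 4. Its hypothesis is $\rho_{2r,\min}(H)>1/2$, which says that every nonzero $2r$-sparse vector has more than half of its energy in the row space of $H$. The earlier arguments for this and closely related guarantees fall into three groups.

- *Residual arguments* pass from the signal error to the squared residual, bound the residual by a surrogate function, and return to the signal error. The proof in [1] is of this type. It uses a surrogate identity, a nine-step chain for the noiseless case, and a seven-step chain for the noisy case that calls on the first chain twice. See also [4]–[8]. In particular, [7] treats the noiseless iteration as alternating projections, and [8, Theorem 1] reaches the same threshold with noise.
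- *Foucart's argument* for IHT [9] expands the inequality that defines thresholding and works directly with the signal error. It is short, but it merges the supports of three sparse vectors. For ECME, its conditions become $\rho_{3r,\min}(H)>1/2$ or $\rho_{2r,\min}(H)>3/4$, so it does not give the theorem of [1]. The analysis of pseudoinverse steps in [10] also uses order $3r$.
- *Cone arguments* compare projection onto the constraint set with projection onto a descent cone. Oymak, Recht, and Soltanolkotabi [11, Theorem 1.2] bound the contraction factor by twice a bilinear constant of that cone. Tirer and Giryes [12, Proposition 3.3] bound this constant, for the pseudoinverse step, in terms of a restricted eigenvalue.

This paper makes two contributions.

***1. A short proof.*** We prove Theorems 3 and 4 of [1] at full strength from the single display (A.2). We start with Foucart's expansion. The matrix in its cross term is an orthogonal projection, so it can be applied to the old and the new error *separately*, and each of these is only $2r$-sparse. This avoids the residual and surrogate of the first group, the merged supports of the second, and the cone lemmas of the third. The ingredients have precedents: the expansion is from [9], the separation corresponds to the bound in [12], and our contraction factor can also be assembled from [11] and [12]. The contribution is the direct, self-contained derivation.

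***2. The sharp threshold.*** We show that exact and stable recovery persist for $\rho_{2r,\min}(H)>1/3$ and can fail at $1/3$. The closest result known to us is the convergence of rank-constrained projected gradient descent for restricted condition numbers below $3$ [13]. The short proof does not depend on this part.

Section II recalls the algorithm, Section III states the recovery guarantee, and Section IV treats the sharp threshold. Section V concludes. Appendix A contains the entire proof of the guarantee of [1].

### A. Notation and Terminology

- $\|\cdot\|$ is the Euclidean norm, and $v_A$ is the restriction of a vector $v$ to an index set $A$.
- $\mathcal S_r$ is the set of vectors in $\mathbb R^m$ with at most $r$ nonzero elements. We fix a sparsity level $1\le r\le m$.
- $\mathcal T_r(z)$ retains $r$ elements of $z$ of largest magnitude and zeroes the others. Ties may be broken arbitrarily.
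- $H$ is a real $N\times m$ matrix of rank $N$, called *proper* in [1], and $H^+=H^T(HH^T)^{-1}$.
- $P=H^+H$ and $Q=I_m-P$ are the orthogonal projections onto the row space and the null space of $H$.

## II. Probabilistic Model and the ECME Algorithm

In the model of [1], $y=Hz$, where $z$ is Gaussian with mean $s\in\mathcal S_r$ and covariance $\sigma^2I_m$. For fixed $s$, the likelihood is largest when $\sigma^2$ equals

$$
\widehat\sigma^2(s)=\|H^+(y-Hs)\|^2/N, \tag{2.1}
$$

and this largest value is a decreasing function of $\widehat\sigma^2(s)$. A maximum likelihood (ML) estimate of $(s,\sigma^2)$ therefore consists of a minimizer of (2.1) over $\mathcal S_r$ and the minimum value. As in [1], the value zero is allowed.

Starting from any $s^{(0)}\in\mathcal S_r$, ECME alternates an expectation (E) step and a maximization (M) step,

$$
z^{(p+1)}=s^{(p)}+H^+\big(y-Hs^{(p)}\big),\qquad s^{(p+1)}=\mathcal T_r\big(z^{(p+1)}\big), \tag{2.2}
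$$

and sets $(\sigma^2)^{(p+1)}=\widehat\sigma^2(s^{(p+1)})$. A non-sparse starting point is covered by counting iterations from $s^{(1)}$.

Discarding the smallest elements of a vector discards the least energy, so

$$
\|\mathcal T_r(z)-z\|\le\|x-z\|\qquad\text{for all }x\in\mathcal S_r. \tag{2.3}
$$

This is the only property of thresholding that the short proof uses.

## III. Sparse Subspace Quotient and ECME Reconstruction

**Definition 1** (***Minimum SSQ*** [1]). For an integer $k\ge1$, let

$$
\rho_{k,\min}(H)=\min_{u\in\mathcal S_k\setminus\{0\}}\frac{\|Pu\|^2}{\|u\|^2}. \tag{3.1}
$$

From now on, $\rho=\rho_{2r,\min}(H)\in[0,1]$. Since $\|Pu\|^2+\|Qu\|^2=\|u\|^2$, we have

$$
\|Qu\|\le\sqrt{1-\rho}\,\|u\|\qquad\text{for all }u\in\mathcal S_{2r}. \tag{3.2}
$$

**Lemma 1.** For any $y\in\mathbb R^N$, $x\in\mathcal S_r$, and $p\ge0$,

$$
\|s^{(p+1)}-x\|\le 2(1-\rho)\,\|s^{(p)}-x\|+2\,\|H^+(y-Hx)\|. \tag{3.3}
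$$

*Proof:* See Appendix A. □

The factor $2(1-\rho)$ has a geometric meaning. Suppose that $y=Hx$, and choose $\varphi\in[0,\pi/2]$ with $\cos^2\varphi=1-\rho$. By (3.2), each error $s^{(p)}-x$ makes an angle of at least $\varphi$ with the null space. The E step projects the error onto that space, giving a vector $v$ whose length is at most $\cos\varphi$ times that of the error. The M step places the new error in the ball centered at $v$ whose boundary passes through the origin. A chord leaving the origin at an angle of at least $\varphi$ to $v$ has length at most $2\|v\|\cos\varphi$. One iteration thus multiplies the error by at most $2\cos^2\varphi$, which is below one exactly when $\varphi>45^\circ$.

The next two theorems are Theorems 3 and 4 of [1], the second in a stronger form.

**Theorem 1** (***Exact Recovery***). Let $y=Hs^\diamond$ with $s^\diamond\in\mathcal S_r$. If $\rho>1/2$, then $(s^\diamond,0)$ is the unique ML estimate, and $\big(s^{(p)},(\sigma^2)^{(p)}\big)$ converges to it from every starting point.

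*Proof:* See Appendix A. □

**Theorem 2** (***Near-Optimal Recovery***). Let $y=Hs^\diamond+n$, where $s^\diamond\in\mathbb R^m$ and $n\in\mathbb R^N$ are arbitrary, and put

$$
s_r^\diamond=\mathcal T_r(s^\diamond),\qquad \varepsilon=\|s^\diamond-s_r^\diamond\|+\|H^+n\|. \tag{3.4}
$$

If $\rho>1/2$, then for every $s^{(0)}\in\mathcal S_r$ and $p\ge1$,

$$
\|s^{(p)}-s_r^\diamond\|\le(2-2\rho)^p\,\|s^{(0)}-s_r^\diamond\|+\frac{2\varepsilon}{2\rho-1}. \tag{3.5}
$$

In particular, if $s^\star$ is the limit of the iterates, or any accumulation point of them, then

$$
\|s^\star-s_r^\diamond\|\le\frac{2\varepsilon}{2\rho-1}\le\frac{2\varepsilon}{\sqrt\rho-\sqrt{1-\rho}}. \tag{3.6}
$$

*Proof:* See Appendix A. □

The last expression in (3.6) is the bound of [1, Theorem 4]. The proof in [1] contracts the error by $\sqrt{(1-\rho)/\rho}$ per iteration, and our factor is that number multiplied by $2\sqrt{\rho(1-\rho)}\le1$. For example, at $\rho=0.9$ the contraction factor falls from $1/3$ to $1/5$, and the coefficient of $\varepsilon$ falls from $\sqrt{10}$ to $5/2$.

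## IV. The Sharp SSQ Threshold

The operator $\mathcal T_r$ has a useful property beyond (2.3): it leaves the retained elements unchanged. Using this property lengthens the proof but weakens the hypothesis.

**Theorem 3** (***Recovery Above One Third***). Let $y$, $s_r^\diamond$, and $\varepsilon$ be as in Theorem 2. If $\rho>1/3$, then from every starting point

$$
\limsup_{p\to\infty}\|s^{(p)}-s_r^\diamond\|\le\frac{22\,\varepsilon}{3\rho-1}. \tag{4.1}
$$

In particular, $s^{(p)}\to s^\diamond$ if $s^\diamond\in\mathcal S_r$ and $n=0$.

*Proof:* See Appendix B. □

We have not optimized the constant $22$. The threshold $1/3$ is optimal for every $r$, as the following example shows.

### A. An Example of Failure at and Below One Third

Let $m=3r$ and $0<t\le1$. Write $[a,b,c]$ for the vector made of three constant blocks of length $r$ with values $a$, $b$, and $c$. Let $H$ be a $(3r-1)\times3r$ matrix whose null space is spanned by $h=[1,t,-t]$. Then $Q=hh^T/\|h\|^2$ and $\|h\|^2=r(1+2t^2)$. The maximum of $(h^Tu)^2$ over unit vectors $u\in\mathcal S_{2r}$ is $r(1+t^2)$. Hence

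$$
\rho=\frac{t^2}{1+2t^2},
$$

which takes every value in $(0,1/3]$.

Take $s^\diamond=[0,2t,0]$, $y=Hs^\diamond$, and $s^{(0)}=[-1,0,0]$. Since $h^T(s^{(0)}-s^\diamond)=-\|h\|^2$, the E step gives

$$
z^{(1)}=s^\diamond+Q(s^{(0)}-s^\diamond)=s^\diamond-h=[-1,t,t].
$$

For $t<1$, thresholding returns $s^{(0)}$, so the iteration stays at the wrong signal. The same happens for $t=1$ if ties favor lower indices.

## V. Concluding Remarks

The guarantee of Qiu and Dogandžić follows from two facts: the M step selects a nearest sparse vector, and the E step acts on the error as an orthogonal projection plus a fixed perturbation. Lemma 1 therefore holds, with the same proof, for nearest-point projection onto any nonempty closed set whose differences satisfy (3.2).

Like Theorems 3 and 4 of [1], our statements concern ECME itself. We do not claim the improved constants for the overrelaxed variant in [1], which selects its iterates by comparing residuals.

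## Appendix A. Proofs of Lemma 1, Theorem 1 and Theorem 2

*Proof of Lemma 1:* Put

$$
e=s^{(p)}-x,\qquad e_+=s^{(p+1)}-x,\qquad v=z^{(p+1)}-x,\qquad w=H^+(y-Hx).
$$

In this notation, the E step in (2.2) and the inequality (2.3) read

$$
v=Qe+w,\qquad \|e_+-v\|\le\|v\|. \tag{A.1}
$$

Square the inequality, cancel $\|v\|^2$, and use $Q=Q^TQ$:

$$
\|e_+\|^2\;\le\;2\,e_+^Tv\;=\;2\,(Qe_+)^T(Qe)+2\,e_+^Tw\;\le\;2\,\|e_+\|\,\big[(1-\rho)\|e\|+\|w\|\big]. \tag{A.2}
$$

The last step is the Cauchy–Schwarz inequality followed by (3.2) for the $2r$-sparse vectors $e_+$ and $e$. Dividing by $\|e_+\|$ gives (3.3), which is trivial if $e_+=0$. □

*Proof of Theorem 1:* Take $x=s^\diamond$ in (3.3). The last term vanishes and $2(1-\rho)<1$, so $s^{(p)}\to s^\diamond$. By continuity, $(\sigma^2)^{(p)}\to\widehat\sigma^2(s^\diamond)=0$. For $s\in\mathcal S_r$, we have $N\widehat\sigma^2(s)=\|P(s-s^\diamond)\|^2\ge\rho\|s-s^\diamond\|^2$, so $s^\diamond$ is the only minimizer of (2.1). □

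*Proof of Theorem 2:* Take $x=s_r^\diamond$ in (3.3). The vector $H^+(y-Hx)=P(s^\diamond-s_r^\diamond)+H^+n$ has norm at most $\varepsilon$. Iterating (3.3) and summing the geometric series with ratio $2-2\rho<1$ gives (3.5). Letting $p\to\infty$ gives (3.6), because

$$
2\rho-1=\big(\sqrt\rho-\sqrt{1-\rho}\big)\big(\sqrt\rho+\sqrt{1-\rho}\big)\ge\sqrt\rho-\sqrt{1-\rho}>0.\qquad\square
$$

## Appendix B. Proof of Theorem 3

We first prove a lemma. The exchange of indices in its proof is standard in the analysis of hard thresholding; see, e.g., [14], [15].

**Lemma 2.** For $x\in\mathcal S_r$ and $v\in\mathbb R^m$, there is a set $U$ of at most $2r$ indices such that

$$
\big(\mathcal T_r(x+v)-x\big)^Tv\le\tfrac32\,\|v_U\|^2. \tag{B.1}
$$

*Proof:* Put $z=x+v$. Let $A$ be the set of $r$ indices retained by $\mathcal T_r(z)$, let $B$ be a set of $r$ indices containing the support of $x$, and let $U=A\cup B$. The vector $\mathcal T_r(z)-x$ equals $v$ on $A$, equals $v-z$ on $B\setminus A$, and vanishes elsewhere. The left side of (B.1) is therefore

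$$
\|v_U\|^2-z_{B\setminus A}^T\,v_{B\setminus A}.
$$

The sets $B\setminus A$ and $A\setminus B$ have the same size, so the choice of $A$ gives $\|z_{B\setminus A}\|\le\|z_{A\setminus B}\|=\|v_{A\setminus B}\|$. Consequently,

$$
\big|z_{B\setminus A}^T\,v_{B\setminus A}\big|\le\|v_{A\setminus B}\|\,\|v_{B\setminus A}\|\le\tfrac12\|v_U\|^2.\qquad\square
$$

*Proof of Theorem 3:* Use the notation of (A.1) with $x=s_r^\diamond$, so that $Pw=w$ and $\|w\|\le\varepsilon$. Put

$$
d_p=Q(e_+-e)=Q\big(s^{(p+1)}-s^{(p)}\big).
$$

We first show that $d_p\to0$, by the descent argument of [1, Appendix B]. Applying (2.3) with the competitor $s^{(p)}$ gives $\|e_+-v\|\le\|e-v\|$. Here $e-v=Pe-w$, and $e_+-v$ is the sum of the orthogonal vectors $Pe_+-w$ and $d_p$. Hence

$$
\|d_p\|^2\le\|Pe-w\|^2-\|Pe_+-w\|^2.
$$

The right side telescopes in $p$, so $\sum_p\|d_p\|^2<\infty$ and $d_p\to0$.

Next, we bound $e_+^Tv$ from both sides. The decomposition $v=Qe+w$ is orthogonal, so $\|Qe\|\le\|v\|$ and $\|w\|\le\|v\|$. By (A.1),

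$$
e_+^Tv=\|v\|^2+d_p^TQe+(e_+-v)^Tw\ge\|v\|\,\big(\|v\|-\|d_p\|-\|w\|\big). \tag{B.2}
$$

For the upper bound, take $U$ from Lemma 2, and let $u\in\mathcal S_{2r}$ equal $v$ on $U$ and zero elsewhere. Then $\|u\|^2=u^Tv=(Qu)^T(Qe)+u^Tw$, so (3.2) gives $\|u\|\le\sqrt{1-\rho}\,\|v\|+\|w\|$. Lemma 2 and $\|w\|\le\|v\|$ now yield

$$
e_+^Tv\le\tfrac32\|u\|^2\le\tfrac32\,\|v\|\,\big[(1-\rho)\|v\|+3\|w\|\big]. \tag{B.3}
$$

Comparing (B.2) with (B.3), we obtain

$$
(3\rho-1)\,\|v\|\le2\|d_p\|+11\|w\|,
$$

which also holds if $v=0$. Finally, (A.1) implies $\|e_+\|\le2\|v\|$, and therefore

$$
\|s^{(p+1)}-s_r^\diamond\|\le\frac{4\|d_p\|+22\,\varepsilon}{3\rho-1}.
$$

Letting $p\to\infty$ proves (4.1). □
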